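\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dC}{\mathbb{C}}
\newcommand{\sph}{\widehat{\mathbb{C}}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Equations for Which Newton's Method Has Attracting Cycles\\
after Every Meromorphic Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The generalized Newton method seeks a larger convergence region through a change of variables adapted to the equation. We show that, over the complex numbers, failure on an open set can survive every such change, even one chosen with knowledge of the solutions. For each $d\ge15$ there is a nonempty open set of polynomials $p$ of degree $d$ such that Newton's method for $p\circ\phi$ has a spurious attracting cycle for every nonconstant meromorphic $\phi$. A polynomial with independent, identically distributed coefficients of mean zero and variance one has this property with probability tending to one as $d\to\infty$. A multivalued substitution, continued analytically along each step, needs more than $d/18$ values to remove the cycles in the worst case, while $d$ values suffice. These negative results extend to systems with componentwise substitutions and, in one variable and with other constants, to the methods of Halley and Chebyshev and their relatives. We also construct polynomials for which the (lower) success rate on a given square is arbitrarily small for all meromorphic substitutions. Finally, in every dimension, a dense set of entire systems retains attracting cycles under every nondegenerate meromorphic substitution, componentwise or not.
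\end{abstract}

\section{Introduction}

Newton's method is the standard way of solving a system of $n$ equations in $n$ unknowns,
\begin{equation}\label{eq:problem}
f(x)=0\,.
\end{equation}
It converges quadratically near a nonsingular solution, but it may fail from a whole open set of initial guesses. For $f(x)=x^3-2x+2$, for instance, every point near $0$ is attracted to the cycle $\{0,1\}$. For this phenomenon see Smale \cite{Smale} and Hurley \cite{Hurley}.

Burachik, Caldwell and Kaya \cite{BCK}, building on the univariate method of \cite{BKS}, proposed to enlarge the convergence region by means of the iteration
\begin{equation}\label{eq:GN}
x^{j+1}=s^{-1}\big(s(x^j)-J_s(x^j)[J_f(x^j)]^{-1}f(x^j)\big),
\end{equation}
where $J$ denotes the Jacobian. This is the classical method applied to $f\circ\phi$, with $\phi=s^{-1}$. Related local theory is in \cite{Manton}. The experiments in \cite{BCK} use maps $s$ that act on each component separately, and they show large gains when $s$ suits the equation. That paper leaves open how to choose $s$ for a given $f$, and names guaranteed global convergence as a further goal.

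The choice $s=f$ solves \eqref{eq:problem} in one step, but evaluating $\phi$ is then the original problem. The question is whether a substitution simpler than $f^{-1}$ can always remove the open sets of failure. We study it over the complex numbers, and we read ``simpler'' generously. The substitution may be any meromorphic function, or any analytic function with few branches. There is no limit on its growth, and it may depend on $f$ in any way, for example through the solutions themselves.

The closest known result is McMullen's theorem \cite{McMullen}: no iteration that is rational in $x$ and in the coefficients is generally convergent for polynomials of degree $d\ge4$. That obstruction disappears if one admits complex conjugation \cite{ShubSmale} or random step lengths \cite{Sumi}, and it can be bypassed by using several initial guesses \cite{HSS}. It does not settle our question, because it needs an iteration that depends rationally on the polynomial.

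We answer the question in the negative. Call an attracting cycle of period at least two \emph{spurious}. Multivalued substitutions are always continued analytically along the Newton step. We prove the following.
\begin{itemize}
\item For all $n$, $k$ and $d\ge18k-3$, a nonempty open set of polynomial systems of degree $d$ has a spurious cycle after every componentwise substitution with at most $k$ values in each component (Theorem~\ref{thm:open}). For $n=1$ this is sharp up to the constant, since $f^{-1}$ has $d$ values.
\item The phenomenon is typical. Fix $n$, and take independent, identically distributed coefficients of mean zero and variance one. With probability tending to one as $d\to\infty$, every componentwise substitution with at most $c\sqrt d$ values fails in this way, and so does every componentwise rational $s$ of degree at most $c\,d/\log d$ (Theorem~\ref{thm:random}).
\item The failure can be almost total. Given $k$, $\ve$ and a square search domain in $\dC$, there are polynomials for which every substitution with at most $k$ values has success rate below $\ve$ (Theorem~\ref{thm:rate}). For transcendental substitutions this rate is a lower limit.
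\item For $n=1$, the first two statements hold, with other constants, for a class of rational one-point methods that includes those of Halley and Chebyshev (Theorem~\ref{thm:methods}).
\item In every dimension, a dense set of entire systems has infinitely many spurious cycles after every nondegenerate meromorphic substitution, including those that couple the variables (Theorem~\ref{thm:entire}).
\end{itemize}

The proofs rest on one observation. A spurious cycle of small diameter survives every change of variables that is nearly affine on its scale, and a globally defined substitution cannot be strongly nonlinear over many places at once. The second half of this is made precise with Ahlfors's theory of covering surfaces \cite{Ahlfors}. Its five islands theorem is a familiar tool in complex dynamics \cite{Bergweiler}, and its use for multivalued functions goes back to Dufresnoy \cite{Dufresnoy}. The construction for coupled substitutions was suggested by the unavoidable sets of Rosay and Rudin \cite{RosayRudin}.

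Section~\ref{sec:prel} contains the definitions and the results that we quote. Section~\ref{sec:traps} shows when a cycle survives, and Section~\ref{sec:islands} produces nearly affine inverse branches. Polynomial equations are treated in Section~\ref{sec:poly} and coupled substitutions in Section~\ref{sec:coupled}. We close with a discussion of what remains open.

\section{Preliminaries}\label{sec:prel}

We write $\|\cdot\|$ for the Euclidean norm, $B(a,r)$ for open balls in $\dC^n$, $D(a,r)$ for open discs in $\dC$, and $\one:=(1,\dots,1)$. The Riemann sphere is $\sph$, and $\sigma$ is spherical area with total mass one. The map $f:\dC^n\to\dC^n$ is always entire.

The Newton map $N_F(y):=y-[J_F(y)]^{-1}F(y)$ is defined where $J_F$ is invertible. If $A$ is an invertible matrix and $\alpha$ an invertible affine map, then
\begin{equation}\label{eq:affine}
N_{AF\circ\alpha}=\alpha^{-1}\circ N_F\circ\alpha\,.
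\end{equation}

\begin{definition}\label{def:subst}
A \emph{$k$-valued substitution} consists of a connected Riemann surface $X$, a proper holomorphic map $\pi:X\to\dC$ of degree $k$, and a nonconstant meromorphic function $\phi$ on $X$ that takes $k$ distinct values on some fibre of $\pi$. The old variable is $x=\phi$ and the new variable is $y=\pi$.
\end{definition}

\begin{remark}\label{rem:algebroid}
These are the classical algebroid functions. The values $x_1(y),\dots,x_k(y)$ of $\phi$ over $y$ are the roots of
\[
P(x,y)=P_k(y)x^k+\dots+P_0(y)\,,
\]
where the $P_j$ are entire and have no common zero. For $k=1$ we obtain all nonconstant meromorphic functions on $\dC$. A rational function $s$ of degree $k$ gives a $k$-valued substitution, with $X=\sph\setminus s^{-1}(\infty)$, $\pi=s$ and $\phi(x)=x$. Thus the choice $s(x)=x^3$ of \cite{BCK} has $k=3$.
\end{remark}

\begin{definition}\label{def:iteration}
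Let a substitution $(X_i,\pi_i,\phi_i)$ be given for each $i=1,\dots,n$. A \emph{state} is a point of $X_1\times\dots\times X_n$. Away from the critical points of the $\pi_i$ and the poles of the $\phi_i$, the map $F:=f(\phi_1,\dots,\phi_n)$ is locally a holomorphic function of $y=(\pi_1,\dots,\pi_n)$. The \emph{generalized Newton iteration} moves the state along the lift of the segment from $y$ to $N_F(y)$, provided that this lift meets no critical point. A \emph{spurious cycle} is an attracting cycle of period at least two whose states have distinct values of $x$.
\end{definition}

For single-valued $\phi$ this is just Newton's method for $f\circ\phi$. A spurious cycle contains no zero of $F$, because a zero at which $N_F$ is defined is a fixed point. It therefore yields an open set of initial guesses from which no solution is approached.

\begin{remark}\label{rem:inverse}
Let $p$ be a univariate polynomial of degree $d$ with simple zeros, and take $s=p$. Then $F(y)=y$. The iteration reaches a zero in one step unless $p(x^0)$ lies on one of the finitely many rays from the origin through the critical values. So a $d$-valued substitution always gives convergence from almost every point.
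\end{remark}

\begin{definition}
The \emph{distortion} of a holomorphic map $s$ with invertible Jacobian is
\[
\kappa_s(x):=\max_{\|u\|=\|v\|=1}\big\|[J_s(x)]^{-1}D^2s(x)(u,v)\big\|\,.
\]
If $s$ acts componentwise, then $\kappa_s(x)=\max_i|s_i''(x_i)/s_i'(x_i)|$.
\end{definition}

We quote two results. In the first, $W$ is a compact Riemann surface with piecewise analytic boundary, and $\phi$ is meromorphic near $W$ and nowhere locally constant. We let $\omega(x)$ be the number of solutions of $\phi=x$ in $W$. Lengths are spherical and are counted with multiplicity.

\begin{fact}[{Ahlfors \cite{Ahlfors}; see \cite[Chapter XIII]{Nevanlinna}}]\label{fact:ahlfors}\leavevmode
\begin{itemize}
\item[(i)] If $S:=\int\omega\,d\sigma$ and $L$ is the length of $\phi(\partial W)$, then $\int|\omega-S|\,d\sigma\le hL$ for an absolute constant $h$.
\item[(ii)] Let $\Sigma$ be the sphere with $q\ge3$ open discs removed, their closures being disjoint. Suppose that $W$ is connected, with Euler characteristic $\chi(W)$, and that $\phi(W)\subset\Sigma$. Then
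\[
\max\{-\chi(W),0\}\ \ge\ \frac{q-2}{\sigma(\Sigma)}\int_\Sigma\omega\,d\sigma-h_\Sigma L'\,,
\]
where $L'$ is the length of the part of $\phi(\partial W)$ in the interior of $\Sigma$, and $h_\Sigma$ depends only on $\Sigma$.
\end{itemize}
\end{fact}

In this form, part (i) is the Poincar\'e inequality on the sphere, since the total variation of $\omega$ is at most $L$.

\begin{fact}[McMullen \cite{McMullen}]\label{fact:mcmullen}
Consider an algebraic family of rational maps of a fixed degree at least two, parametrized by an irreducible quasi-projective variety. Suppose that the periods of the attracting cycles in the family are bounded. Then either all members are M\"obius conjugate, or all are Latt\`es maps, which have no attracting periodic points.
\end{fact}

\subsection{Main Assumptions}

Each theorem will say which of the following it uses.
\begin{itemize}
\item[$(H_1)$] The substitution is componentwise, as in Definition~\ref{def:iteration}, and each component has at most $k$ values.
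\item[$(H_2)$] The substitution is a map $\phi=(\phi_1,\dots,\phi_n)$ whose components are meromorphic on $\dC^n$, and $\det J_\phi\not\equiv0$. The iteration is $N_{f\circ\phi}$.
\item[$(H_3)$] The system is $f_i(x)=\sum_{|\alpha|\le d}\xi_{i,\alpha}x^\alpha$, $i=1,\dots,n$. The $\xi_{i,\alpha}$ are independent copies of a fixed real or complex random variable $\xi$ with $\dE\xi=0$ and $\dE|\xi|^2=1$.
\end{itemize}

\section{Cycles That Survive a Change of Variables}\label{sec:traps}

\begin{definition}\label{def:trap}
A \emph{model} consists of a bounded open set $U\subset\dC^n$, a map $Q$ holomorphic near $\overline U$, and a compact set $K\subset U$ with nonempty interior. We require that $N_Q$ have an attracting cycle of period at least two in $U$, and that the orbit of every point of $K$ be defined, stay in $U$ and converge to this cycle. We fix $R_0$ with $\overline U\subset B(0,R_0/2)$.

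The map $f$ has an \emph{$\eta$-trap} at $a\in\dC^n$, of \emph{scale} $\rho\in\dC\setminus\{0\}$, if for some invertible matrix $A$
\[
\sup_{w\in U}\|Af(a+\rho w)-Q(w)\|<\eta\,.
\]
\end{definition}

Having an $\eta$-trap at $a$ of scale $\rho$ is an open condition on $f$.

\begin{remark}\label{rem:standard}
The \emph{standard model} is $Q(w):=(w_i^3-2w_i+2)_{i=1}^n$ with $U:=B(0,3\sqrt n)$. We have $N_Q(0)=\one$ and $N_Q(\one)=0$, and the Jacobian of $N_Q$ vanishes at $0$. So this cycle is attracting, and we take for $K$ a small closed ball about $0$. The zeros of $Q$ are nonsingular and lie in $U$. Hence, for small $\eta$, a system with an $\eta$-trap has nonsingular solutions.
\end{remark}

\begin{lemma}\label{lem:trap}
For every model there is $\eta>0$ with the following property. Suppose that $f$ has an $\eta$-trap at $a$ of scale $\rho$. Let $s$ be holomorphic on $B:=B(a,R_0|\rho|)$, with invertible Jacobian and with $|\rho|\,\kappa_s\le\eta$ on $B$. Then $s$ is injective on $B$, and the iteration \eqref{eq:GN} has a spurious cycle in $B$ that attracts every point of $a+\rho K$. Along these orbits, the segments from $s(x^j)$ to $s(x^{j+1})$ lie in $s(B)$.
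\end{lemma}

\begin{proof}
Define
\[
\tilde f(w):=Af(a+\rho w)\,,\qquad
\tilde s(w):=\rho^{-1}[J_s(a)]^{-1}\big(s(a+\rho w)-s(a)\big)\,.
\]
Then $\tilde s(0)=0$, $J_{\tilde s}(0)=I$ and $\kappa_{\tilde s}\le\eta$ on $B(0,R_0)$. Gronwall's inequality along rays gives $\|J_{\tilde s}-I\|\le e^{\eta R_0}-1$. For small $\eta$, the map $\tilde s$ is therefore injective, and its image contains the convex set $B(0,R_0/2)$.

As $\eta\to0$, the map $F:=\tilde f\circ\tilde s^{-1}$ tends to $Q$ on compact subsets of $U$, uniformly in $f$ and $s$. By Cauchy's estimates the derivatives converge too. The orbits of the points of $K$, together with the cycle, form a compact subset of $U$ on which $J_Q$ is invertible, and $N_F\to N_Q$ in the $\mathcal C^1$ norm near this set. An attracting cycle persists under such perturbations, and a compact subset of its basin remains in the basin. So, for small $\eta$, the map $N_F$ has an attracting cycle of the same period, and the orbits of $\tilde s(K)$ stay in $U$ and converge to it.

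By \eqref{eq:affine}, $N_F$ is affinely conjugate to $N_{f\circ s^{-1}}$, which is \eqref{eq:GN} in the variable $y=s(x)$. The last assertion holds because $U\subset B(0,R_0/2)$.
\end{proof}

When $s$ is a local inverse of a substitution, the last assertion shows that these orbits are orbits of the iteration of Definition~\ref{def:iteration}. From now on, \emph{trap} means an $\eta$-trap with $\eta$ as in Lemma~\ref{lem:trap}.

\section{Bounds on the Distortion of Inverse Branches}\label{sec:islands}

In this section $(X,\pi,\phi)$ is a $k$-valued substitution.

\begin{definition}
A \emph{clean island} over a disc $D\subset\dC$ is a domain $V\subset X$ that contains no critical point of $\pi$ and is mapped conformally onto $D$ by $\phi$. Its \emph{inverse branch} is $s:=\pi\circ(\phi|_V)^{-1}$.
\end{definition}

The next bound is of a classical type \cite{Hayman,Pommerenke}. We include a length--area proof, because the dependence on $k$ matters to us.

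\begin{lemma}\label{lem:distortion}
There is an absolute constant $C_0$ such that the inverse branch of every clean island over $D(a,r)$ satisfies $\kappa_s\le C_0k/r$ on $D(a,r/2)$.
\end{lemma}

\begin{proof}
The function $s$ is holomorphic, $s'$ has no zeros, and $s$ takes each value at most $k$ times. After restricting to a subdisc and rescaling, it is enough to show that such a function on the unit disc has $\kappa_s(0)=O(k)$. We normalize so that $s(0)=0$ and $\max_{|z|\le1/8}|s|=1$, and we put $M:=\max_{|z|\le1/2}|s|$.

Let $1<t<M$. The level set $\Gamma_t:=\{|s|=t\}$ is smooth. Let $V_t$ be the component of $\{|s|<t\}$ that contains $D(0,1/8)$. Its boundary has a point in $\{|z|\le1/2\}$. The component of $\Gamma_t$ through this point either tends to the unit circle or is a closed curve. In the second case it bounds $V_t$, by the maximum principle. In both cases its length is at least $1/2$. By the Cauchy--Schwarz inequality and the coarea formula, for almost every $t$,
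\[
\frac14\le\int_{\Gamma_t}|s'|\,|dz|\int_{\Gamma_t}\frac{|dz|}{|s'|}
\le2\pi kt\,\frac{d}{dt}\operatorname{area}\{|s|<t\}\,.
\]
Dividing by $t$ and integrating, we obtain $\log M\le8\pi^2k$.

On $D(0,1/4)$ we have $|s'|\le4M$, so $h:=\log(4M/|s'|)$ is harmonic and nonnegative there. At some point with $|z|\le1/8$ we have $|s'|\ge8$, and hence $h\le\log M$. Harnack's inequality now gives $h(0)\le3\log M$ and $\kappa_s(0)=|\nabla h(0)|\le8h(0)=O(k)$.
\end{proof}

Put $X(r):=\{|\pi|\le r\}$. Let $S(r)$ and $L(r)$ be the quantities of Fact~\ref{fact:ahlfors}(i) for $W=X(r)$, and let $\nu(r)$ be the number of critical points of $\pi$ in $X(r)$, counted with multiplicity.

\begin{lemma}\label{lem:radii}
There are radii $r_N\to\infty$ such that $\partial X(r_N)$ contains no critical point of $\pi$ or of $\phi$, and
\[
L(r_N)=o(S(r_N))\,,\qquad\nu(r_N)\le(2k-2+o(1))\,S(r_N)\,.
\]
\end{lemma}

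\begin{proof}
Let $T(r):=\int_1^rS(t)\,dt/t$, which tends to infinity. We first recall the proof of Ullrich's inequality \cite{Ullrich},
\begin{equation}\label{eq:ullrich}
\int_1^r\nu(t)\,\frac{dt}t\le(2k-2)\,T(r)+O(1)\,.
\end{equation}
With the notation of Remark~\ref{rem:algebroid}, consider the continuous function
\[
u(y):=\int\log|P(x,y)|\,d\sigma(x)=\log|P_k(y)|+\frac12\sum_{i=1}^k\log\big(1+|x_i(y)|^2\big)\,.
\]
Jensen's formula for $P(x,\cdot)$, averaged over $x$, shows that the mean of $u$ on $\{|y|=r\}$ is $T(r)+O(1)$. The discriminant $\Delta(y)$ of $P(\cdot,y)$ is entire and not identically zero, and
\[
|\Delta|=e^{(2k-2)u}\prod_{i<j}\frac{|x_i-x_j|^2}{(1+|x_i|^2)(1+|x_j|^2)}\le e^{(2k-2)u}\,.
\]
A point over $y_0$ at which $\pi$ has local degree $\ell$ makes $\ell(\ell-1)/2$ of the factors $O(|y-y_0|^{2/\ell})$. It thus contributes at least $\ell-1$ to the order of $\Delta$ at $y_0$. Jensen's formula for $\Delta$ gives \eqref{eq:ullrich}.

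Next, the Cauchy--Schwarz inequality gives $L(t)^2\le Ck\,tS'(t)$ with an absolute constant $C$. A second application gives
\[
\Big(\int_1^rL\,\frac{dt}t\Big)^2\le T(r)\int_1^r\frac{L^2}{S}\,\frac{dt}t\le Ck\,T(r)\log\frac{S(r)}{S(1)}\,.
\]
There are arbitrarily large $r$ with $S(r)\le T(r)^2$. Otherwise the positive function $1/T$ would eventually have derivative less than $-1$ with respect to $\log r$. Along such radii, $\int_1^rL\,dt/t=o(T(r))$. Together with \eqref{eq:ullrich} this shows that, for each fixed $N$,
\[
\liminf_{r\to\infty}\int_1^r\Big[\nu+NL-\Big(2k-2+\frac1N\Big)S\Big]\frac{dt}t=-\infty\,.
\]
The integrand is therefore negative on a subset of $[N,\infty)$ of positive measure. We choose $r_N$ in this set, avoiding the countably many radii that carry critical points.
\end{proof}

For $k=1$, the last assertion of the following proposition is the five islands theorem for discs.

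\begin{proposition}\label{prop:islands}
Let $D_1,\dots,D_q\subset\dC$ be discs with disjoint closures. The number of clean islands over them that lie in $X(r_N)$ is at least
\[
(q-6k+2-o(1))\,S(r_N)\qquad\text{as }N\to\infty\,.
\]
In particular, at most $6k-2$ of the discs have no clean island.
\end{proposition}

\begin{proof}
We may assume that $q\ge3$. We enlarge the discs slightly, so that their boundaries avoid the critical values of $\phi$ and cross all the curves $\phi(\partial X(r_N))$ transversally. This is possible by Sard's theorem. It is harmless, because a clean island over a larger disc contains one over the smaller disc.

Write $W$, $S$ and $\nu$ for $X(r_N)$, $S(r_N)$ and $\nu(r_N)$. Let $\Sigma:=\sph\setminus\bigcup_jD_j$ and $G:=W\cap\phi^{-1}(\Sigma)$. Call a component of $W\cap\phi^{-1}(\overline D_j)$ an \emph{island} if it misses $\partial W$, and let $I$ be the total number of islands. By excision, $H_2(W,G)$ has rank $I$. The exact sequence $H_2(W,G)\to H_1(G)\to H_1(W)$ then gives $b_1(G)\le I+b_1(W)$ for the first Betti numbers. Moreover $b_1(W)\le\nu$, since $W$ has at most $k$ components and $\chi(W)=k-\nu$.

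Each component $G'$ of $G$ satisfies $\max\{-\chi(G'),0\}\le b_1(G')$. We sum Fact~\ref{fact:ahlfors}(ii) over these components and use Fact~\ref{fact:ahlfors}(i) and Lemma~\ref{lem:radii}. This yields
\[
(q-2-o(1))\,S\le b_1(G)\le I+\nu\,.
\]
Each island is mapped properly onto its disc. By Fact~\ref{fact:ahlfors}(i), the degrees of these maps add up to at most $(q+o(1))S$. So at least $2I-(q+o(1))S$ islands have degree one, and at most $\nu$ of these contain a critical point of $\pi$. The number of clean islands is thus at least
\[
(q-4-o(1))\,S-3\nu\ \ge\ (q-6k+2-o(1))\,S\,.
\]
For the last assertion, apply this bound to the discs that have no clean island.
\end{proof}

\section{Failure of the Generalized Method for Polynomial Equations}\label{sec:poly}

\subsection{An open set of systems}

\begin{theorem}\label{thm:open}
Let $n,k\ge1$ and $d\ge18k-3$. In the space of polynomial maps $\dC^n\to\dC^n$ of degree at most $d$ there is a nonempty open set of systems, each with $d^n$ nonsingular zeros, for which the generalized Newton iteration has a spurious cycle for every substitution satisfying $(H_1)$.
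\end{theorem}

\begin{proof}
We use the standard model. Let $q:=6k-1$, so that $d\ge3q$. For $\rho>0$ define
\[
p_\rho(z):=\prod_{l=1}^{d-3q}(z+l)\ \prod_{j=1}^q\big((z-j)^3-2\rho^2(z-j)+2\rho^3\big)\,,
\qquad f_\rho(x):=\big(p_\rho(x_i)\big)_{i=1}^n\,.
\]
For $1\le j\le q$, as $\rho\to0$, the function $\rho^{-3}p_\rho(j+\rho w)$ converges locally uniformly to a nonzero multiple of $w^3-2w+2$. So, for small $\rho$, the map $f_\rho$ has a trap of scale $\rho$ at every point of $\{1,\dots,q\}^n$, and it has $d^n$ nonsingular zeros. Fix such a $\rho$ with $R_0\rho\le1/6$ and $3C_0k\rho\le\eta$. Every system $f$ of degree at most $d$ near $f_\rho$ has the same traps and $d^n$ nonsingular zeros.

Now let the substitution be given. By Proposition~\ref{prop:islands}, for each $i$ there is $a_i\in\{1,\dots,q\}$ such that $\phi_i$ has a clean island over $D(a_i,1/3)$. By Lemma~\ref{lem:distortion}, the inverse branches form a map $s$ with $\kappa_s\le3C_0k$ on $B(a,1/6)$. Lemma~\ref{lem:trap} gives the cycle.
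\end{proof}

For $n=k=1$ this is the statement about degree $15$ in the abstract. For $n=1$, Theorem~\ref{thm:open} and Remark~\ref{rem:inverse} show that the number of values needed in the worst case lies between $d/18$ and $d$. Evaluating a successful substitution thus amounts to solving an equation whose degree is comparable with that of the original one.

\begin{remark}\label{rem:real}
Suppose that $f$ is a real system in this open set, and that the $s_i$ are nonconstant real rational functions of degree at most $k$. The real points of $a+\rho K$ then have real orbits, so the cycle is real. In this case the failure occurs on an open subset of $\mathbb R^n$, which is the setting of \cite{BCK}.
\end{remark}

\subsection{Random systems}

The systems above have tight clusters of zeros. We now show that traps arise by themselves when the degree is large. Put
\[
m:=\lfloor d/\log d\rfloor\,,\qquad\zeta_j:=\exp\Big(\mathrm i\pi\Big(\frac14+\frac j{2m}\Big)\Big)\,,\quad j=1,\dots,m\,,
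\]
and note that $|\zeta_j-\zeta_l|\ge|j-l|/m$. Gaussian scaling limits like the one in the next proof are standard for random polynomials; see, for example, \cite{IKM}.

\begin{lemma}\label{lem:random}
Fix a model in which $Q$ is a polynomial map. There is $\beta>0$ such that, under $(H_3)$ and with probability tending to one as $d\to\infty$, the map $f$ has a trap at $\zeta_j\one$ of scale $\zeta_j/d$ for at least $\beta m$ indices $j$.
\end{lemma}

\begin{proof}
Consider the random entire maps $G^j(w):=d^{-n/2}f(\zeta_j(\one+w/d))$, with the topology of locally uniform convergence. Let $j\ne l$ depend on $d$ in any way. We claim that $(G^j,G^l)$ converges in law to a pair of independent copies of a map $G$ whose components are independent, centred, circularly symmetric Gaussian entire functions with
\[
\dE\,G_i(w)\overline{G_i(w')}=\int_\Theta e^{t\cdot(w+\overline{w'})}\,dt\,,\qquad
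\Theta:=\Big\{t\in[0,1]^n:\ \sum_it_i\le1\Big\}\,.
\]

Different components are independent. Within one component, every covariance, with or without complex conjugation, is a bounded multiple of a sum
\[
d^{-n}\sum_{|\alpha|\le d}\tau^{|\alpha|}\,(\one+w/d)^\alpha(\one+v/d)^\alpha\,,\qquad v\in\{w',\overline{w'}\}\,.
\]
For $\dE\,G^j_i(w)\overline{G^j_i(w')}$ we have $\tau=1$, and the sum converges to the stated integral. The same holds for $G^l$. In the other cases $\tau$ is one of $\zeta_j\overline{\zeta_l}$, $\zeta_j\zeta_l$, $\zeta_j^2$ and $\zeta_l^2$, so $|1-\tau|\ge1/m$. Summation by parts in $\alpha_1$ then bounds the sum by $O(m/d)$, which tends to zero. The weight of each $\xi_{i,\alpha}$ in $G^j_i(w)$ is $O(d^{-n/2})$, so Lindeberg's theorem gives convergence of the finite-dimensional distributions. Tightness follows from Montel's theorem, since $\dE\|G^j(w)\|^2$ is locally bounded, uniformly in $d$. This proves the claim.

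The support of the law of $G_i$ is a closed linear subspace of the entire functions \cite[Section 3.6]{Bogachev}, and it is a complex subspace by circular symmetry. If a continuous linear functional $\lambda$ vanishes on it, then
\[
0=\dE|\lambda(G_i)|^2=\int_\Theta|\lambda(e^{t\cdot w})|^2\,dt\,.
\]
The entire function $t\mapsto\lambda(e^{t\cdot w})$ then vanishes identically. Hence $\lambda$ annihilates all monomials, and $\lambda=0$. So $G$ has full support.

Let $\psi(F):=\max\{0,\,1-\eta^{-1}\sup_U\|F-Q\|\}$. This function is continuous with values in $[0,1]$, and $2\beta:=\dE\psi(G)$ is positive. By the claim, $\dE\psi(G^j)\to2\beta$ and $\dE\psi(G^j)\psi(G^l)\to4\beta^2$, uniformly in $j\ne l$. By Chebyshev's inequality, $m^{-1}\sum_j\psi(G^j)\to2\beta$ in probability. Each index with $\psi(G^j)>0$ gives a trap.
\end{proof}

\begin{theorem}\label{thm:random}
For every $n$ there is $c>0$ such that, under $(H_3)$, the following holds with probability tending to one as $d\to\infty$. The generalized Newton iteration has a spurious cycle, simultaneously,
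\begin{itemize}
\item[(a)] for all substitutions satisfying $(H_1)$ with $k\le c\sqrt d$, and
\item[(b)] for all componentwise $s$ whose components are nonconstant rational functions of degree at most $c\,d/\log d$.
\end{itemize}
\end{theorem}

\begin{proof}
We use the standard model and work on the event of Lemma~\ref{lem:random}. Call $\zeta_j$ \emph{marked} if it carries a trap as in that lemma. By Lemma~\ref{lem:trap}, it is enough to find a marked point $\zeta$ and inverse branches $s_i$ with $\kappa_{s_i}\le\eta d$ on $D(\zeta,R_0/d)$ for all $i$.

(a) Let $q:=n(6k-2)+1\le6nk$. For large $d$ we have $q\le\beta m$. Taking every $\lfloor\beta m/q\rfloor$-th marked point, we find $q$ of them at mutual distances at least $\beta/(2q)$. The discs of radius $r:=\beta/(5q)$ about these points have disjoint closures. By Proposition~\ref{prop:islands}, one of these discs, say $D(\zeta,r)$, has a clean island for each of $\phi_1,\dots,\phi_n$. By Lemma~\ref{lem:distortion},
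\[
\kappa_{s_i}\le C_0k/r\le30\,C_0nk^2/\beta\qquad\text{on }D(\zeta,r/2)\,.
\]
This is at most $\eta d$ if $c$ is small, and $R_0/d\le r/2$ for large $d$.

(b) Let $k\le c\,d/\log d$ bound the degrees. Let $Z$ list the finite zeros and poles of $s_1',\dots,s_n'$, with multiplicity. It has at most $4nk$ entries, and
\[
\kappa_{s_i}(x)\le\Psi(x):=\sum_{z\in Z}\frac1{|x-z|}\,.
\]
Discard the marked points at distance less than $1/(2m)$ from $Z$. There are at most $4nk$ of them, so at least $\beta m/2$ marked points remain if $c$ is small. A disc of radius $t$ contains at most $2tm+1$ of the $\zeta_j$. Hence, for each $z\in Z$, the sum of $1/|\zeta_j-z|$ over the remaining points is $O(m\log m)$. Some remaining point $\zeta$ therefore has $\Psi(\zeta)=O(nk\log m/\beta)$, which is at most $\eta d/2$ if $c$ is small. For large $d$ we have $R_0/d\le1/(4m)$, and so $\Psi\le2\Psi(\zeta)\le\eta d$ on $D(\zeta,R_0/d)$.
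\end{proof}

For $n=1$, part (b) is sharp up to the factor $\log d$, by Remark~\ref{rem:inverse}.

\begin{remark}\label{rem:hybrid}
The paper \cite{BCK} also uses $\exp$, $\sinh$ and $\tan$, and suggests switching between several choices of $s$ during a run. Fix any finite list of componentwise maps $s$ with nonconstant meromorphic components, and invert them locally. Their distortions are bounded near the unit circle, except near finitely many points. So, with probability tending to one, a single trap satisfies the hypotheses of Lemma~\ref{lem:trap} for the whole list.

In the standard model there are small balls $V_0\ni0$ and $V_1\ni\one$ with $N_Q(\overline V_0)\subset V_1$ and $N_Q(\overline V_1)\subset V_0$. If $\eta$ was chosen small enough, these inclusions hold for each of the iterations in the list, written in the variable $w$. Every switching rule then fails on the open set $a+\rho V_0$.
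\end{remark}

\subsection{Success rates}

Methods are compared in \cite{BCK} by their success rate from random initial guesses in a search domain. We now show that this rate can be small for all substitutions at once. Here $n=1$.

\begin{definition}
Let $\Omega\subset\dC$ be a square, and let $\mu$ be the pullback to $X$, under $\phi$, of Lebesgue measure on $\Omega$. Let $\mathcal S\subset X$ be the set of states from which the iterates $x^j$ converge to a zero of $f$. The \emph{success rate} on $\Omega$ is
\[
\liminf_{r\to\infty}\frac{\mu(\mathcal S\cap X(r))}{\mu(X(r))}\,.
\]
\end{definition}

For an algebraic substitution the limit exists. It is the probability of success when $x^0$ is uniform in $\Omega$ and the state is uniform among the finitely many that lie over $x^0$.

\begin{theorem}\label{thm:rate}
Let $k\ge1$, $\ve>0$ and a square $\Omega$ be given. For every sufficiently large $d$ there is a nonempty open set of polynomials of degree $d$, each with simple zeros and with a zero in $\Omega$, for which every substitution with at most $k$ values has success rate less than $\ve$ on $\Omega$.
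\end{theorem}

\begin{proof}
After an affine change of $x$ we may assume that $\Omega=[0,1]^2$. Fix a small $\delta>0$. Let $U_\pm$ be the open squares of side $1-\delta/2$ centred at $\pm1/2$, and let $K$ be the union of the concentric closed squares of side $1-\delta$. Define $Q(w):=w\pm1/2$ near $\overline U_\pm$. Then $N_Q\equiv\mp1/2$ on $U_\pm$, so we have a model with $U:=U_+\cup U_-$. Let $\eta$ and $R_0$ be its constants, and put $R_1:=\max\{2R_0,\,C_0k/\eta\}$.

For an integer $M$ let $\rho:=1/(2M)$, and tile $\Omega$ by $2M^2$ rectangles of width $2\rho$ and height $\rho$. As $a$ runs over their centres, the closed squares $a+\rho\overline U_\pm$ are disjoint. Choose also a small closed disc in $\Omega$, with centre $x_*$, that misses them all. By Runge's theorem, some polynomial approximates $Q((x-a)/\rho)$ on each of these squares and $x-x_*$ on the disc. It has a trap of scale $\rho$ at each $a$, and by Rouch\'e's theorem it has a zero in $\Omega$. These conditions are open. A small perturbation gives any larger degree and makes all zeros simple.

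Now let the substitution be given. By Lemmas~\ref{lem:trap} and~\ref{lem:distortion}, in each clean island over $D(a,R_1\rho)$ all the states over $a+\rho K$ fail. These sets of states are pairwise disjoint, and each has $\mu$-measure $(1-\delta)^2/(2M^2)$.

The discs $D(a,R_1\rho)$ can be split into $\gamma$ classes, with disjoint closures within each class, where $\gamma$ depends on $R_1$ but not on $M$. Proposition~\ref{prop:islands}, applied to each class, gives at least $(2M^2-6k\gamma-o(1))S(r_N)$ clean islands in $X(r_N)$. By Fact~\ref{fact:ahlfors}(i), $\mu(X(r_N))=(1+o(1))S(r_N)$. The success rate is thus at most
\[
1-(1-\delta)^2\big(1-3k\gamma/M^2\big)\,.
\]
This is less than $\ve$ if we first take $\delta$ small and then $M$ large.
\end{proof}

\subsection{Other one-point methods}

Let $n=1$. Let $H$ be a rational function of $\ell-1$ variables that is regular at the origin, with $|1-H(0)|<1$. Consider the method
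\begin{equation}\label{eq:method}
N^H_F:=y-\frac F{F'}\,H\Big(\frac{FF''}{(F')^2},\ \frac{F^2F'''}{(F')^3},\ \dots,\ \frac{F^{\ell-1}F^{(\ell)}}{(F')^\ell}\Big)\,,
\end{equation}
defined where $F'$ and the denominator of $H$ do not vanish. Simple zeros of $F$ are attracting fixed points, with multiplier $1-H(0)$. A constant $H$ gives the relaxed Newton method, $H(t)=2/(2-t)$ gives Halley's method, and $H(t)=1+t/2$ gives Chebyshev's method.

\begin{theorem}\label{thm:methods}
Let $n=1$, and replace $N_F$ in Definition~\ref{def:iteration} by a method \eqref{eq:method}. Then Theorem~\ref{thm:open} holds for $d\ge24k-4$, and Theorem~\ref{thm:random} holds with a constant $c$ that depends on $H$.
\end{theorem}

\begin{proof}
The method satisfies \eqref{eq:affine} and depends continuously on finitely many derivatives of $F$. So Lemma~\ref{lem:trap} holds for it, with the same proof. We show that it has a model in which $Q$ is a monic quartic with simple zeros.

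On a Zariski open set $\mathcal V$ of such quartics, the maps $N^H_Q$ extend to an algebraic family of rational maps of constant degree. Each has four attracting fixed points, so this degree is at least two and no member is a Latt\`es map. The members are not all conjugate, since the cross-ratio of these four fixed points takes infinitely many values. By Fact~\ref{fact:mcmullen}, the family has attracting cycles of arbitrarily large period.

We need such a cycle on which formula \eqref{eq:method} is defined. The pairs $(Q,y)$ at which it is undefined, including those with $y=\infty$, lie in an algebraic hypersurface $\mathcal Z\subset\mathcal V\times\sph$. An attracting cycle of period $N$ moves holomorphically with $Q$. If it meets $\mathcal Z$ for all nearby $Q$, then one of its points traces out an open piece of an irreducible component of $\mathcal Z$. The generic point of that component then has exact period $N$. As $\mathcal Z$ has finitely many components, this happens for only finitely many $N$. So the required cycle exists. We take for $U$ a disc containing it, and for $K$ a small closed disc about one of its points.

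In the proof of Theorem~\ref{thm:open} we now replace the cubic factors by $\rho^4Q((z-j)/\rho)$, which requires $d\ge4(6k-1)$. The proof of Theorem~\ref{thm:random} applies to the new model without change.
\end{proof}

\section{Substitutions That Couple the Variables}\label{sec:coupled}

For $n\ge2$, a finite set of traps cannot handle all substitutions satisfying $(H_2)$ by way of Lemma~\ref{lem:trap}. Indeed, the map $s(x)=(x_1,\,x_2+tx_1^2)$ has distortion $2|t|$ at every point. We use instead a bound on the distortion at suitable distant points.

\begin{lemma}\label{lem:far}
Let $\phi$ satisfy $(H_2)$. There are a constant $C$ and points $b\in\dC^n$ of arbitrarily large norm such that $\phi$ has a holomorphic local inverse $s$ on $B(b,\exp(-\|b\|^C))$, with $\kappa_s\le\exp(\|b\|^C)$ there.
\end{lemma}

\begin{proof}
It is enough to find a constant $C_1$ and points $y$, with $b:=\phi(y)$ arbitrarily large, such that $E:=\exp(\|b\|^{C_1})$ satisfies
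\begin{equation}\label{eq:tame}
\phi\text{ is holomorphic and }\|\phi\|\le E\text{ on }B(y,1/E)\,,\qquad|\det J_\phi(y)|\ge1/E\,.
\end{equation}
Indeed, by Cauchy's estimates and Cramer's rule, a fixed power of $E$ then bounds $[J_\phi(y)]^{-1}$ and the first two derivatives of $\phi$ on $B(y,1/(2E))$. The inverse function theorem gives an inverse $s$ on a ball of radius $E^{-O(1)}$ about $b$, with $\|J_s\|\le E^{O(1)}$. Since $J_s^{-1}D^2s=-D^2\phi(J_s\,\cdot,J_s\,\cdot)$, we get $\kappa_s\le E^{O(1)}$, and $C=C_1+1$ will do.

Suppose first that $\phi$ is entire. After a translation, $\det J_\phi(0)\ne0$. Let $M(r):=\max_{\|y\|\le r}\|\phi(y)\|$. By Cauchy's estimate, $r=O(M(r))$. Following Borel, we note that there are arbitrarily large $r$ with $M(r+1/M(r))\le2M(r)$. Otherwise the sequence $r_{j+1}=r_j+1/M(r_j)$, started far enough out, would be bounded while $M(r_j)\to\infty$.

Fix such an $r$, write $M:=M(r)$, and choose $y_0$ with $\|y_0\|=r$ and $\|\phi(y_0)\|=M$. On $B':=B(0,r+1/(2M))$ we have $\|J_\phi\|\le4M^2$. Hence $M/2\le\|\phi\|\le2M$ on $B'':=B(y_0,1/(8M))$. The function
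\[
u:=\log\frac{(4M^2)^n}{|\det J_\phi|}
\]
is nonnegative and superharmonic on $B'$. So its mean over $B'$ is at most $u(0)=O(\log M)$. The ratio of the volumes of $B'$ and $B''$ is $O(M^{4n})$. For large $r$, some $y\in B''$ therefore has $u(y)\le M^{4n+1}$. This point satisfies \eqref{eq:tame} with $C_1=4n+2$.

Suppose now that some $\phi_i$ is not entire. Then there is a point $y_0$ near which $1/\phi_i$ is holomorphic and at which it vanishes. Near $y_0$ write $\phi=\psi/h$ and $\det J_\phi=\Delta/h^{2n}$, with $\psi$, $h$ and $\Delta$ holomorphic. Choose a unit vector $v$ such that $h\Delta$ does not vanish identically on the line $y_0+tv$. There is an integer $N$ such that $|h|$ and $|\Delta|$ are at least $t^N$ at $y:=y_0+tv$, for all small $t>0$. Then $|h|\ge t^N/2$ on $B(y,t^{N+1})$, so $\|\phi\|=O(t^{-N})$ on this ball. Also $1/|\det J_\phi(y)|=O(t^{-N})$ and $1/t=O(\|\phi(y)\|)$. Hence \eqref{eq:tame} holds for small $t$, with $C_1=1$.
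\end{proof}

\begin{theorem}\label{thm:entire}
Let $n\ge1$, let $f_0:\dC^n\to\dC^n$ be entire, and let $R,\ve>0$. There is an entire map $f$, with infinitely many nonsingular zeros and with $\|f-f_0\|\le\ve$ on $B(0,R)$, such that Newton's method for $f\circ\phi$ has infinitely many spurious cycles for every $\phi$ satisfying $(H_2)$.
\end{theorem}

\begin{proof}
We use the standard model. Choose distinct points $a_1,a_2,\dots$ outside $B(0,2R)$, tending to infinity, such that every $x$ of large norm lies within $\exp(-e^{\|x\|})$ of one of them.

By Cartan's theorem, finite jets on a closed discrete subset of $\dC^n$ can be interpolated by an entire function \cite[Chapter VII]{Hormander}. So there are entire functions $h_j$ with $h_j=1+O(\|x-a_j\|^4)$ at $a_j$ and $h_j=O(\|x-a_l\|^4)$ at $a_l$ for $l\ne j$. Multiplication by
\[
1-\Big(1-\big(\langle x,a_j\rangle/\|a_j\|^2\big)^N\Big)^4
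\]
preserves these properties. Taking $N$ large, we can thus make $h_j$ as small as we wish on $B(0,\|a_j\|/2)$.

Let $\tau_j$ be the Taylor polynomial of degree three of $f_0$ at $a_j$. For numbers $\rho_j\in(0,1]$ define
\[
f(x):=f_0(x)+\sum_{j\ge1}h_j(x)\Big[\rho_j^3\,Q\Big(\frac{x-a_j}{\rho_j}\Big)-\tau_j(x)\Big]\,.
\]
Each bracket is a polynomial in $x$ and $\rho_j$. We can therefore fix $h_j$ so that the $j$th term is at most $\ve2^{-j}$ on $B(0,\|a_j\|/2)$, whatever the value of $\rho_j$. Then $f$ is entire, it is within $\ve$ of $f_0$ on $B(0,R)$, and it is locally bounded independently of all the $\rho_l$.

The Taylor polynomial of degree three of $f$ at $a_j$ is $\rho_j^3Q((x-a_j)/\rho_j)$. By Cauchy's estimates,
\[
\sup_{w\in U}\big\|\rho_j^{-3}f(a_j+\rho_jw)-Q(w)\big\|\le C_j\rho_j\,,
\]
with $C_j$ independent of all the $\rho_l$. We choose $\rho_j\le\exp(-e^{\|a_j\|})$ so small that $f$ has a trap at $a_j$ of scale $\rho_j$, and a nonsingular zero in $a_j+\rho_jU$.

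Now let $\phi$ satisfy $(H_2)$. Take $b$ and $s$ from Lemma~\ref{lem:far}, and take $a_j$ within $\exp(-e^{\|b\|})$ of $b$. If $\|b\|$ is large, then $B(a_j,R_0\rho_j)$ lies in the domain of $s$, and $\rho_j\kappa_s\le\eta$ on it. Lemma~\ref{lem:trap} gives a spurious cycle whose $x$-values lie in this ball. Since $\|b\|$ is arbitrarily large, there are infinitely many such cycles.
\end{proof}

\section{Conclusion and Discussion}

For complex equations, the design problem of \cite{BCK} has no solution that guarantees convergence from almost every initial guess within the classes considered here. For a typical univariate polynomial of large degree, no meromorphic substitution achieves this. In the worst case, a finitely valued substitution needs a fixed fraction of the number of branches of $f^{-1}$.

This does not conflict with the gains reported in \cite{BCK}. The basins found in Theorems~\ref{thm:open} and~\ref{thm:random} may be very small, and we have not estimated the degree at which Theorem~\ref{thm:random} takes effect. Theorem~\ref{thm:rate} shows, however, that no positive success rate on a fixed square can be promised for all polynomials.

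Several cases are not covered. The proofs use complex analyticity, and they produce real cycles only in the situation of Remark~\ref{rem:real}. Branches are chosen by continuation, and other rules may behave differently. Substitutions with infinitely many values, such as the logarithm, are treated only when they are fixed in advance (Remark~\ref{rem:hybrid}).

We leave three questions open. What is the least degree of a polynomial that has spurious cycles after every meromorphic substitution? Can $\sqrt d$ in Theorem~\ref{thm:random}(a) be replaced by $d$? For $n\ge2$, is there a \emph{polynomial} system that has a spurious cycle after every substitution satisfying $(H_2)$?

\end{document}
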